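# Piecewise Linear Bid Prices for Network Revenue Management Need Not Be Asymptotically Optimal

Claude

*Autonomous unpublished manuscript*

The separable piecewise linear approximation gives a tractable and asymptotically tight bound for network revenue management, and its capacity-dependent bid prices are a standard benchmark policy. We show that this policy can lose almost all revenue in the fluid limit. For every $\varepsilon>0$, we construct an eight-leg hub network with stationary independent demand, finitely many fixed fares, and at most two legs per product. As capacities and horizon grow in proportion, the policy eventually earns less than a fraction $\varepsilon$ of the optimal revenue. This holds for every exactly optimal concave solution of the approximate linear program and every tie-breaking rule, whatever is done after the first fraction $\varepsilon$ of the horizon. The example also applies to Lagrangian relaxation and to classical dynamic programming decomposition. A second example, with four legs and two demand phases, shows that the piecewise linear policy can fail just as badly when the deterministic linear program is nondegenerate.

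## 1. Introduction

In network revenue management (RM), a seller accepts or rejects requests for products that draw on shared resources. The dynamic program is too large to solve, so policies are usually built from approximations of its value function. Adelman (2007) computes an affine approximation from an approximate linear program (ALP). Farias and Van Roy (2007) and Meissner and Strauss (2012) use separable piecewise linear functions, whose bid prices depend on both time and remaining capacity.

The computational side of this approach is well understood. Tong and Topaloglu (2014) give a compact form of the affine ALP. Kunnumkal and Talluri (2016) prove that the piecewise linear ALP has the same value as the Lagrangian relaxation of Topaloglu (2009). Vossen and Zhang (2015) reduce it to a compact program over marginal state-action probabilities. Much of the motivation for this work is the observation that tighter bounds tend to come with better policies (Talluri 2008). To our knowledge, however, it has remained unknown whether the piecewise linear policy is even asymptotically optimal when demand and capacity grow together.

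Many simpler policies have this property. Booking limits and randomized admission based on the deterministic linear program (DLP) are asymptotically optimal (Cooper 2002, Reiman and Wang 2008). Suitable re-solving gives bounded loss under stationary demand (Jasin and Kumar 2012, Bumpensanti and Wang 2020, Vera and Banerjee 2021). DLP bid prices are asymptotically optimal for continuously distributed fares (Talluri and van Ryzin 1998). With finitely many fares, a static bid price cannot ration a product whose fare equals that price; Jasin and Kumar (2013) analyze DLP bid prices in this setting. Capacity-dependent prices appear to remove this difficulty, and on a single leg they are exactly optimal. Ma et al. (2020) obtain a fraction $1/(1+L)$ of optimal revenue when products use at most $L$ legs, but from a different approximation.

We show that the piecewise linear policy need not be asymptotically optimal. In fact, it guarantees no positive fraction of optimal revenue in the fluid limit, even with at most two legs per product. Theorem 1 proves this for stationary demand on a hub network. Theorem 2 proves it for a nondegenerate DLP, with demand that changes once during the horizon. Both theorems cover all optimal concave solutions of the ALP and all tie-breaking rules.

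The construction starts from the observation of Vossen and Zhang (2015) that the dual of the ALP tracks only marginal distributions. It can therefore assume that several legs always have the same remaining capacity. In our instances, the bid prices release one seat at a time on each of these legs. The dual sells most released seats to passengers connecting between them. In the real system, a seat is often stranded because the matching seats have been sold. It then goes to a passenger who also needs a further leg. The dual sees no reason to protect that leg, so its price stays flat while it sells out. The stranding is the familiar jamming of random greedy matching (Flory 1939). Most of our proof is devoted to showing that every optimal solution of the ALP produces it.

These are worst-case results about exact optimal solutions and exact price comparisons. The constants are extreme, and the results do not contradict the good performance reported on test problems.

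Section 2 sets up the model, and Section 3 states the theorems and describes the instances. Section 4 studies a single leg. Section 5 analyzes the optimal solutions of the ALP, and Section 6 evaluates their policies. Section 7 concludes.

## 2. Model Formulation and Preliminaries

We use airline terminology. Leg $i$ has capacity $c_i$. Product $j$ has fare $f_j$ and uses $a_{ij}\in\{0,1\}$ seats on leg $i$. Periods are numbered backward, $s=\tau-1,\dots,0$. Each period brings at most one request, which is for product $j$ with probability $\lambda_{s,j}$, independently of other periods. Let $v^*$ be the optimal expected revenue.

A state $x$ lists the remaining capacities. An action $u$ is a binary vector indicating the open products. The set $\mathcal U(x)$ contains the actions that close every product needing an empty leg. The DLP maximizes revenue subject to the capacities, with the sales of each product between zero and its expected demand.

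### 2.1. The Separable Piecewise Linear Approximation

The value with $s$ periods left is approximated by $\sum_i v_{s,i}(x_i)$, where $v_{0,i}=0$. Constant terms are absorbed into $v_{s,i}(0)$. Write
$$p_{s,i}(x)=v_{s,i}(x)-v_{s,i}(x-1),\qquad G_{s,i}(x)=v_{s+1,i}(x)-v_{s,i}(x),$$
and define the slack
$$\sigma_s(x,u)=\sum_iG_{s,i}(x_i)-\sum_j\lambda_{s,j}u_j\Big(f_j-\sum_i a_{ij}p_{s,i}(x_i)\Big).$$
The approximate linear program is
$$\text{(ALP)}\qquad \min\ \sum_i v_{\tau,i}(c_i)\quad\text{subject to}\quad \sigma_s(x,u)\ge0\quad\forall s,\ x,\ u\in\mathcal U(x).$$
In the first period, only the initial state is included. This is the program (LP-SC) of Vossen and Zhang (2015). As they do, we consider concave solutions throughout, meaning that $p_{s,i}(x)$ is nonincreasing in $x\geq 1$.

A *bid-price policy* of a solution accepts a feasible request for $j$ in period $s$ if $f_j>\sum_i a_{ij}p_{s,i}(x_i)$. It rejects the request if the inequality is reversed. Ties may be resolved by any nonanticipating rule, including a randomized one.

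One way to obtain a feasible solution is to allocate each fare among the legs it uses, $f_j=\sum_i a_{ij}\mu_{ij}$, and let $v_{s,i}$ be the resulting single-leg value functions (Topaloglu 2009). These functions are concave. They are feasible because $(f_j-\sum_i a_{ij}p_i)^+\le\sum_i a_{ij}(\mu_{ij}-p_i)^+$.

### 2.2. Dual Solutions

We call a feasible solution of the dual a *plan*. A plan specifies a distribution of $(x,u)$, with $u\in\mathcal U(x)$, for each period, starting from the initial state. It must be consistent on each leg separately. That is, the next-period distribution of $x_i$ is obtained by subtracting one with probability $\sum_j\lambda_{s,j}a_{ij}u_j$ given $(x,u)$. The dependence between legs can be chosen afresh in every period. The revenue of a plan is $\sum_{s,j}\lambda_{s,j}f_j\,\mathbb E_s u_j$, where $\mathbb E_s$ refers to its distribution in period $s$.

**Lemma 1.** *Suppose the revenue of a plan equals the objective value of a feasible solution of (ALP). Then both are optimal, and every optimal solution of (ALP) has zero slack on the support of the plan.*

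*Proof.* By consistency, $\sum_s\mathbb E_s\sigma_s(x,u)$ telescopes to the objective value minus the revenue of the plan. Every slack is nonnegative. ∎

Finally, let $R_{s,i}$ be the set of integers $x$ with $\max\{0,c_i-(\tau-1-s)\}\le x\le c_i$. Under any policy, the remaining capacity of leg $i$ in period $s$ belongs to $R_{s,i}$.

## 3. Failure of Asymptotic Optimality

In both theorems, the network, fares and request probabilities do not depend on $\tau$. The capacities are $\lfloor\rho_i\tau\rfloor$ for fixed $\rho_i>0$.

**Theorem 1.** *For every $\varepsilon\in(0,1)$, there is a single-hub instance with eight legs, 19 products, at most two legs per product, and stationary demand over $\tau$ periods, with the following property. For all sufficiently large $\tau$, every bid-price policy of every optimal concave solution of (ALP) earns less than $\varepsilon v^*$ in expectation. The same holds for any policy that agrees with such a policy during the first $\varepsilon\tau$ periods.*

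**Theorem 2.** *For every $\varepsilon\in(0,1)$, there is an instance with four legs, six products, at most two legs per product, and demand that is stationary on each half of a horizon of $2\tau$ periods, with the following property. For all sufficiently large $\tau$, the DLP has unique and nondegenerate primal and dual solutions, and every bid-price policy of every optimal concave solution of (ALP) earns less than $\varepsilon v^*$ in expectation.*

Each instance has $k$ *core legs* and two further legs, $w$ and $b$. The core legs are the vertices of a regular graph, and each has capacity $c=\lfloor\rho\tau\rfloor$. In periods $\tau-1,\dots,0$, there are four classes of products.

- $H_i$ uses core leg $i$, has fare 2, and is requested with probability $h$.
- $L_i$ uses core leg $i$ and possibly leg $w$, and is requested with probability $\alpha$.
- $C_{ii'}$ uses two adjacent core legs and has fare 2. These products are equally likely, with total request probability $g-h-\alpha$ on each core leg.
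- $B$ uses legs $b$ and $w$, has fare $F$, and is requested with probability $\lambda$.

The remaining data are as follows.

| | Instance I (Theorem 1) | Instance II (Theorem 2) |
|---|---|---|
| Core graph | Cycle on $1,\dots,6$ | Edge $\{1,2\}$ |
| Products $L_i$ that use $w$ | Those with $i$ odd | Both |
| Fare of $L_i$ | 1 | 2 |
| $\alpha$ | $\theta g/200$ | $g/4$ |
| $c_w$ | $\lfloor\theta\rho\tau/10\rfloor$ | $\lfloor\rho\tau/2\rfloor$ |
| $c_b$ | $\lfloor\lambda\tau/2\rfloor$ | $\lfloor\eta\rho\tau/2\rfloor$ |

In Instance I, the odd legs and $b$ arrive at the hub, while the even legs and $w$ depart from it. Instance II has $\tau$ additional periods, each of which brings a request for $B$ with probability one. We number them $-1,\dots,-\tau$, so that its terminal condition is $v_{-\tau,i}=0$.

The constants are chosen in the following order. First set
$$g=10^{-3},\qquad \beta=1-g,\qquad \theta=\varepsilon/10,\qquad \eta=\theta^2/400,$$
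and fix an integer $n$ with $4(1-\alpha/2)^n\le\eta/4$. Next take $h>0$ sufficiently small, and put
$$D=\frac{\log h}{\log\beta},\qquad \rho=\frac{1-\eta}{D}.$$
Both $\rho$ and $h/\rho$ tend to zero with $h$. Then take $\lambda\in(0,g)$ sufficiently small and $F$ sufficiently large. All statements below assume these choices and a sufficiently large $\tau$. We also write $\bar y=\lfloor(1-3\eta)c\rfloor$.

The proof has three steps. We first show that a single core leg releases its seats one at a time, at long intervals. We then use an optimal plan to transfer this property to every optimal solution of (ALP). Finally, we show that the resulting policy exhausts leg $w$ before it can earn much from $B$.

## 4. The Single-Leg Problem

Let $P(\delta)$ be the single-leg problem with capacity $c$, horizon $\tau$, and three classes $H,C,L$. Their fares are $2,\ 1,\ 1-\delta$, and their request probabilities are $h,\ g-h-\alpha,\ \alpha$. Denote its value function by $v^\delta_s$ and its marginal values by $p^\delta_s$.

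Suppose $0\le\delta\le1$ and set $p_s^\delta(0)=2$. If $f$ is the requested fare, with $f=0$ when there is no request, the Bellman equation gives
$$p^\delta_{s+1}(x)=\mathbb E\,\mathrm{median}\{p_s^\delta(x),\,f,\,p_s^\delta(x-1)\}.$$
Induction gives the standard facts that $p^\delta_s(x)$ is nonincreasing in $x$ and nondecreasing in $s$ (Lee and Hersh 1993). It also gives $p_s^\delta(x)<2$ for $x\ge1$, and
$$p_s^0(x)-\delta\le p_s^\delta(x)\le p_s^0(x).\tag{1}$$

Put $d_s(x)=p_s^0(x)-1$, with positive and negative parts $d_s^+(x)$ and $d_s^-(x)$. Then $d_s(0)=1$, $d_0(x)=-1$ for $x\ge1$, and
$$d_{s+1}(x)=(1-h)d_s^+(x)+h\,d_s^+(x-1)-\beta\,d_s^-(x)-g\,d_s^-(x-1).\tag{2}$$
Dropping the terms of one sign and iterating yields, for $x\le s$,
$$d_s^+(x)\le \mathbb P\{\mathrm{Bin}(s,h)\ge x\}\le\binom sx h^x,\qquad d_s^-(x)\le\mathbb P\{\mathrm{Bin}(s,g)<x\}\le\binom sx\beta^{s-x}.\tag{3}$$

### 4.1. Release Times

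*Seat $y$* is the seat sold when capacity falls from $y$ to $y-1$. Define its release time by $s_y=\min\{s:d_s(y)\ge0\}$, so that $s_0=0$. These times are finite, because $p^0_{s+1}(y)\ge(1-h)p^0_s(y)+hp^0_s(y-1)$ implies $p_s^0(y)\to2$. By (2), they are strictly increasing in $y$.**Lemma 2.** *Let $N=n+4$. For every $y\ge1$:*

(a) $s_y-s_{y-1}\ge N+2$;

(b) $d_{s_y-N}(y-1)\ge12\,|d_{s_y-N}(y)|$;

(c) *$d_s(y)\ge h^y$ for $s\ge s_y+1$, and $d_s(y)<-h^y$ for $s\le s_y-2$;*

(d) $|s_y-Dy|\le\eta Dy/2$.

*Proof.* Write $\Delta_y=s_y-s_{y-1}$. The first part of (c) follows by induction from $d_{s_y+1}(y)\ge h\,d_{s_{y-1}+1}(y-1)$.

We next show that if $\Delta_1,\dots,\Delta_y\ge2$, then
$$d_{s+1}(y)\le4d_s(y),\qquad s>s_y.\tag{4}$$
For $s\ge s_y$, let $Q_s(y)=h\,d_s(y-1)/((1-h)d_s(y))$, which may be infinite at $s=s_y$. Let $Q_s(0)=h/(1-h)\le1$. Equation (2) gives
$$Q_{s+1}(y)=\frac{1+Q_s(y-1)}{1+1/Q_s(y)}.$$
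Induction on $y$ and $j$ shows that $Q_{s_y+j}(y)\le(j+2)/j$. The bound is vacuous for $j=0$, and since $\Delta_y\ge2$ the induction step is
$$\frac{1+(j+4)/(j+2)}{1+j/(j+2)}=\frac{j+3}{j+1}.$$
Thus $Q_s(y)\le3$ for $s>s_y$. As $d_{s+1}(y)=(1-h)(1+Q_s(y))d_s(y)$, this proves (4).

For $s_{y-1}\le s<s_y$, equation (2) reads
$$d_{s+1}(y)=\beta d_s(y)+h\,d_s(y-1).\tag{5}$$
Put $E_y=d_{s_y-1}(y-1)$. Working backward from $d_{s_y}(y)\ge0$, we obtain
$$|d_{s_y-j}(y)|\le j\beta^{-j}hE_y\le2^jhE_y,\qquad 1\le j\le\Delta_y.\tag{6}$$

We prove (a) by induction. For $y=1$, (6) gives $2^{\Delta_1}\ge1/h$. For $y\ge2$, let $t=s_{y-1}$ and $M=h\,d_{t-2}(y-2)>0$. Since $d_{t-1}(y-1)<0$, equation (5) gives $\beta|d_{t-2}(y-1)|>M$. Hence, by (2) and monotonicity,
$$|d_t(y)|\ge\beta^2|d_{t-2}(y)|\ge\beta^2|d_{t-2}(y-1)|\ge M/2.$$
On the other hand, (2) and (4) give $d_t(y-1)\le4M$ and $d_{t+1}(y-1)\le20M$. Therefore $E_y\le20\cdot4^{\Delta_y}M$. Taking $j=\Delta_y$ in (6) yields $8^{\Delta_y}\ge1/(40h)$. This proves (a) for small $h$, uniformly in $y$.

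By (4) and (6), $|d_{s_y-N}(y)|\le8^Nh\,d_{s_y-N}(y-1)$, which proves (b). Applying (5) at $s=s_y-2$ and using monotonicity in $s$ proves the second part of (c).

For (d), note that $|d_{s_{y-1}}(y)|\ge\beta^{s_{y-1}}$ by (2). Together with (3), (6) and (c), this gives
$$\beta^{s_y}\le s_y\binom{s_y}{y-1}h^y,\qquad h^y\le\binom{s_y}{y}\beta^{s_y-y-2}.$$
Let $r=s_y/y$. Both binomial coefficients, as well as $s_y$, are at most $(er)^y$. Consequently
$$|r\log(1/\beta)-\log(1/h)|\le2\log(er)+3\log(1/\beta).$$
This forces $r/D\to1$ as $h\to0$, uniformly in $y$. ∎

### 4.2. Rounds

For $1\le y\le c$, *round $y$* consists of periods $s_y+2,s_y+1,\dots,s_{y-1}+3$. Its *window* consists of its first $n+5$ periods. The last $n$ periods of the window, from $s_y-3$ to $s_y-n-2$, are its *selling periods*.

By Lemma 2, each round is longer than its window, and $s_c+3\le\tau-1$. In particular, $y\in R_{s,i}$ for a core leg $i$ whenever $s\le s_y+3$. We call seat $y$ *late* if it is unsold when the window of round $y$ ends.

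**Lemma 3.** *Consider a core leg, an integer $y_0\le c$, and a class of requests for that leg with probability at least $\alpha$. Suppose that in the selling periods of each round $y\le y_0$, these requests are accepted whenever at least $y$ seats remain. Then each seat $y\le2y_0-c$ is late with probability at most $\eta/2$.*

*Proof.* Suppose seat $y$ is late. Take the largest $j$ such that $y+j-1\le y_0$ and seats $y,\dots,y+j-1$ are all late. Every request of the class in the corresponding $jn$ selling periods was accepted.

If $y+j\le y_0$, then seat $y+j$ was sold before these periods, so there were fewer than $j$ such requests. Otherwise there were at most $c-y<2j$, because $y\le2y_0-c$. The probability of being late is therefore at most
$$\sum_{j\ge1}\mathbb P\{\mathrm{Bin}(jn,\alpha)<2j\}\le\sum_{j\ge1}\big(4(1-\alpha/2)^n\big)^j\le\eta/2.\qquad∎$$

## 5. Optimal Solutions of the Approximate Linear Program

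### 5.1. An Optimal Plan

Our plan runs an optimal policy of $P(\delta^*)$ on the core legs. In Instance I, we take $\delta^*=0$ and use the *threshold policy*. It accepts $H$ whenever possible, and accepts $L$ and $C$ exactly when $d_s(x)<0$. In Instance II, we choose $\delta^*$ so that the $L$ products use exactly the $K=c_w-c_b$ seats of leg $w$ that $B$ cannot use.

**Lemma 4.** *In Instance II, there is a real $\delta$ for which some randomized optimal policy of $P(\delta)$ has expected class-$L$ sales $K/2$. Every such $\delta$ satisfies $0\le\delta<h^{\bar y}$.*

*Proof.* The function $\Phi(\delta)=2v_\tau^\delta(c)+\delta K$ is a maximum of finitely many affine functions, one for each deterministic policy. A policy with expected class-$L$ sales $a$ contributes the slope $K-2a$. Hence the values of $\delta$ in the statement are exactly the minimizers of $\Phi$. If the policy falls short of optimality in $P(0)$ by $\ell$, then
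$$\Phi(\delta)-\Phi(0)\ge\delta(K-2a)-2\ell.\tag{7}$$
We apply this to two policies, noting that $K=(1-\eta)c/2+O(1)$.

The threshold policy has $\ell=0$. Its revenue is at least $c-o(c)$, which is earned by accepting everything. At most $2h\tau$ of this revenue comes from $H$. Class $L$ receives a share $\alpha/(g-h)\ge1/4$ of the other expected sales. Thus $2a>K$, and (7) excludes $\delta<0$.

For the second policy, put $y^*=\lfloor(1-2\eta)c\rfloor$. Follow the threshold policy, but reject $L$ in periods $s\ge s_{y^*}$. Lemma 3 applies with class $C$ and $y_0=c$. After these periods, the expected remaining capacity is therefore at most $y^*+\eta c/2$. It follows that
$$2a\le\frac{2\alpha}{g-h}(1-3\eta/2)c\le K-1.$$
Each additional rejection costs $d_s^-(x)$ in the Bellman equation. By (3) and Lemma 2(d),
$$2\ell\le2\tau\,\mathbb P\{\mathrm{Bin}(s_{y^*},g)<c\}\le2\tau\Big(\frac{e\tau}{\beta c}\Big)^c h^{(1-\eta/2)y^*}<h^{\bar y}.$$
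The last step uses $(1-\eta/2)y^*-\bar y\ge\eta c/2-1$ and $\tau/c=O(\log(1/h))$. Now (7) shows that $\Phi$ has a minimizer and that all minimizers lie in $[0,2\ell]$. ∎

**Lemma 5.** *Each instance has an optimal plan with the following properties in every period $s\ge0$.*

(a) *All core legs have the same capacity, and every value in $R_{s,1}$ has positive probability. Core products of the same class are opened together, according to an optimal policy of $P(\delta^*)$.*

(b) *A pair $(x,u)$ in the support remains in the support if $x_w$ is replaced by any positive element of $R_{s,w}$. If $0\in R_{s,w}$, some pair in the support has $x_w=0$.*

*Proof.* On the core, use the threshold policy in Instance I and a policy from Lemma 4 in Instance II. It always accepts $H$ when it can, so (a) holds. By (1), it closes $L$ when $d_s(x)>0$ and opens $C$ when $d_s(x)<0$.

In every period, $L$ is closed with probability at least $h/2$. Indeed, it is surely closed before round $c$. It is closed throughout round $y$ if seat $y+1$ was not late and an $H$ request arrived just before the round. Lemma 3 bounds the probability of this event below by $h/2$; for $y=c$, only the $H$ request is needed. After round 1, $L$ is closed unless seat 1 was late.

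On leg $b$, open $B$ whenever a seat remains in Instance I. Do so with probability $1/2$ in Instance II. Combine this distribution independently with that of the core. Let $\mathcal E_s$ be the event that $L$ and $B$ are both closed, and let $\nu_s>0$ be the resulting probability of a sale using $w$. We have
$$\sum_{s\ge0}\nu_s\le(1-\eta/3)c_w.$$
In Instance I, this follows from the upper bound $3\alpha c/(g-h)+c_b$. In Instance II, it follows from the upper bound $K+\lambda\tau$.

Define the marginal distribution on $w$ recursively. Let $\zeta_s$ be its probability of being empty in period $s$. From each positive state, sell a seat with probability $\nu_s/(1-\zeta_s)$. As long as $\zeta_s\le\eta/6$, these probabilities sum to at most $(1-\eta/6)c_w$. Hoeffding's inequality and induction therefore give
$$\zeta_s\le\exp\big(-\eta^2c_w^2/(18\tau)\big)\le e^{-\gamma\tau},$$
where $\gamma>0$ does not depend on $\lambda$. This marginal has support $R_{s,w}$.

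Whenever $\zeta_s>0$, we have $\zeta_s<\mathbb P(\mathcal E_s)$. In Instance II, this holds because $\mathbb P(\mathcal E_s)\ge h/4$. In Instance I, at least $c_w\ge c_b$ periods have elapsed, so for small $\lambda$,
$$\mathbb P(\mathcal E_s)\ge(h/2)\lambda^{c_b}\ge(h/2)e^{-\gamma\tau/2}.$$
When $\zeta_s>0$, set $x_w=0$ with conditional probability $\zeta_s/\mathbb P(\mathcal E_s)$ on $\mathcal E_s$. In all other cases, draw $x_w$ independently from its marginal conditioned to be positive. This gives a consistent plan for $s\ge0$, and it satisfies (b).

In Instance II, it remains to specify the periods $s<0$. Legs $w$ and $b$ enter them with equal expected capacities. With $t$ periods left, let each of these legs sell with probability $x/t$ when it has $x$ seats. Both legs sell out, and they have the same unconditional sale probability in each period. Open $B$ with that probability. Given this action, draw their capacities independently from the corresponding conditional distributions. Draw the common core capacity independently of both.

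To prove optimality, allocate fares $2,1,1-\delta^*$ to the core legs for classes $H,C,L$. In Instance I, allocate nothing to $w$ and all of $F$ to $b$. Every leg then follows an optimal single-leg policy under the plan.

In Instance II, allocate $1+\delta^*$ to $w$ for each product using it, and allocate $F-1-\delta^*$ to $b$. Each of these two legs has a single fare and sells out, so again every leg acts optimally. In both instances, the plan's revenue equals the sum of the single-leg values. Lemma 1 completes the proof. ∎

### 5.2. The Bid Prices of an Arbitrary Optimal Solution

An optimal solution need not be unique or symmetric. The plan nevertheless determines enough about its prices. Fix any optimal concave solution of (ALP).

**Lemma 6.** *There is a number $\delta\in[0,h^{\bar y})$ with the following properties for $s\ge0$.*

(a) *On the positive elements of $R_{s,w}$, the price of leg $w$ is $0$ in Instance I, where $\delta=0$, and $1+\delta$ in Instance II.*

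(b) *For core legs, define $d_{s,i}(x)=p_{s,i}(x)-1+\delta$, with $p_{s,i}(0)=2$. For positive $x\in R_{s,i}$,*
$$\sum_{i=1}^k d_{s,i}(x)\ge k\,d_s(x),\tag{8}$$
$$d_s(x)>0\ \Rightarrow\ d_{s,i}(x)\ge0,\qquad d_s(x)<-\delta\ \Rightarrow\ d_{s,i}(x)\le0.\tag{9}$$

(c) *For $s\le\tau-2$ and positive $x\in R_{s+1,i}$,*
$$d_{s+1,i}(x)\ge(1-h)d_{s,i}(x)+h\,d_{s,i}(x-1).\tag{10}$$

*Proof.* We use repeatedly that the slack is nonnegative and vanishes on the support of the plan.

First consider $s=0$. In Instance I, all prices are zero. In Instance II, every core capacity is in the support in every period $s<0$. In those periods, the slack depends on a core leg only through $G_{s,i}$. Every capacity thus minimizes $G_{s,i}$, so this function is constant and $p_{0,i}=0$.

In period $-1$ of Instance II, every capacity of $w$ occurs with $B$ closed, and every positive capacity occurs with $B$ open. Given the action, it is independent of the other legs. Hence $G_{-1,w}$ and $p_{-1,w}$ are both constant. So is $p_{0,w}$, and we call its value $1+\delta$.

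Now suppose (a) holds in period $s$, and take a positive $x\in R_{s+1,w}$. By Lemma 5(b), two pairs in the support differ only in having $x_w=x$ and $x_w=x-1$. Subtracting their slacks gives $G_{s,w}(x)=G_{s,w}(x-1)$. Thus $p_{s+1,w}(x)=p_{s,w}(x)$, which proves (a). The fare of every $L_i$, net of the price of $w$, is therefore $1-\delta$.

Fix a supported state and action for leg $b$, and a positive supported capacity for $w$. As a function of the core states and actions, the slack is minimized at every core pair in the support. In particular, the plan's action is greedy for the average price $k^{-1}\sum_{i=1}^kp_{s,i}(x)$. Moreover, $k^{-1}\sum_{i=1}^kv_{s,i}$ satisfies the Bellman equation of $P(\delta)$ on $R_{s,1}$, up to an additive constant in each period. Induction gives
$$k^{-1}\sum_{i=1}^kp_{s,i}(x)=p_s^\delta(x),\qquad x\in R_{s,1},\ x\ge1.$$
The plan's core policy is thus optimal for $P(\delta)$. In Instance II, Lemma 4 now gives the stated range of $\delta$.

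Inequality (8) follows from (1). By (1) again, the plan closes $L$ if $d_s(x)>0$ and opens it if $d_s(x)<-\delta$. Changing this decision for the single product $L_i$ cannot decrease the slack. This proves (9).

For (10) with $x\ge2$, start from a supported pair with common core capacity $x-1$ and raise only leg $i$ to $x$. The sale probability $r$ on that leg is at least $h$. Nonnegativity of the new slack and concavity give
$$p_{s+1,i}(x)-p_{s,i}(x)\ge r\big(p_{s,i}(x-1)-p_{s,i}(x)\big)\ge h\big(p_{s,i}(x-1)-p_{s,i}(x)\big).$$
For $x=1$, start from the empty core, give leg $i$ one seat, and open $H_i$. ∎

**Lemma 7.** *While leg $w$ has capacity, every bid-price policy of the solution obeys the following rules for $1\le y\le\bar y$.*

(a) *Before round $y$, it rejects an $L$ or $C$ request whose core legs all have at most $y$ seats.*

(b) *In the selling periods of round $y$, it accepts an $L$ or $C$ request whose core legs all have at least $y$ seats.*

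(c) *In the window of round $y$, it rejects a $C$ request if one leg has $y$ seats and the other has fewer.*

*Proof.* The policy accepts $L_i$ if $d_{s,i}(x_i)<0$, and accepts $C_{ii'}$ if $d_{s,i}(x_i)+d_{s,i'}(x_{i'})<2\delta$. It rejects them under the reverse strict inequalities. We first show that
$$d_{s,i}(x)\ge d^+_{s-2}(x),\qquad s\ge s_x+1,\quad x\in R_{s,i},\ x\ge1.\tag{11}$$
At $s=s_x+1$, the right side is zero, and (9) applies. The induction step follows from (10), from $d_{s,i}(0)\ge1$, and from the following consequence of (2):
$$(1-h)d^+_{s-2}(x)+h\,d^+_{s-2}(x-1)\ge d^+_{s-1}(x).$$

Before round $y$, we have $s\ge s_y+3$. For $x\le y$, (11) and Lemma 2(c) give $d_{s,i}(x)\ge h^y>\delta$. This proves (a).

In a selling period $s$, Lemma 2(c) gives $d_{s+1}(y)<-\delta$. Hence $d_{s+1,i}(y)\le0$ by (9). Since $d_{s,i}(y-1)>0$, inequality (10) forces $d_{s,i}(y)<0$. Concavity proves (b).

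Part (c) is immediate for $y=1$. For $y\ge2$, let $t=s_y-n-2$ be the last period of the window. By (10) and concavity, $d_{s,i}(y)\ge d_{t,i}(y)$ throughout the window. All the numbers $d_{t,i}(y)$ are negative, so (8) gives
$$d_{s,i}(y)\ge k\,d_t(y)\ge-6\,|d_{s_y-N}(y)|.$$
If the other leg has $x\le y-1$ seats, (11) gives $d_{s,i'}(x)\ge d_{s_y-N}(y-1)$. By Lemma 2, the sum is at least $h^{y-1}/2>2\delta$. ∎

## 6. Performance of the Bid-Price Policy

### 6.1. Exhaustion of Leg $w$

To analyze the policy, let it continue after leg $w$ is exhausted as if that leg were still available at its constant price. This auxiliary process obeys Lemma 7 throughout. It agrees with the actual process until $w$ is exhausted.

Call round $y\le\bar y$ *aligned* if every core leg has exactly $y$ seats when the round begins.

**Lemma 8.** *With probability at least $1-\theta$, at most $\theta c/4$ of the rounds $y\le\bar y$ are not aligned.*

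*Proof.* In this proof, count all seats above $\bar y$ as late. Lemma 3 applies to each core leg $i$, with class $L_i$ and $y_0=\bar y$. The expected total number of late seats is therefore at most
$$k\big(2(c-\bar y)+\eta c/2\big)\le40\eta c.$$

Call seat $y\le\bar y$ *early* if it is sold before round $y$. By Lemma 7(a) and (c), an early seat is sold either to $H$, or to a $C$ request whose other seat is late. Hence the number of early seats is at most the number of $H$ requests plus the number of late seats.

If round $y$ is not aligned, then on some leg seat $y$ is early or seat $y+1$ is late. The expected number of such rounds is at most $kh\tau+80\eta c\le100\eta c$. Markov's inequality and $\eta=\theta^2/400$ give the result. ∎

**Lemma 9.** *With probability at least $1-\theta-o(1)$, leg $w$ is exhausted within the first $2\theta\tau$ periods in Instance I, and within the first $\tau$ periods in Instance II. The $o(1)$ term is uniform over optimal solutions and tie-breaking rules.*

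*Proof.* Condition on the history at the start of an aligned round $y$. Consider the event that its first five periods bring no request, its selling periods bring no $H$ request, and every $L_i$ is requested during its selling periods. This event fails with probability at most
$$35g+6hn+6(1-\alpha)^n<0.04.$$
On this event, Lemma 7 shows that the $k$ seats numbered $y$ are sold greedily. An $L$ or $C$ request in a selling period is accepted exactly when seat $y$ is still available on each of its core legs. All $k$ seats are sold by the end of the window.

Consider this greedy procedure on an infinite independent sequence of $L$ and $C$ requests. In Instance I, it uses a seat on $w$ unless it produces a perfect matching of the six-cycle. For that to happen, its first sale must be an edge, which leaves a path on four vertices. The next sale must be one of the two outer edges of that path. The three edges are equally likely, so the probability of a perfect matching is at most $2/3$. An aligned round therefore uses a seat on $w$ with conditional probability at least $1/3-0.04>1/4$.

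On the event of Lemma 8, at least $\theta c/2$ of the rounds with $(1-\theta)c<y\le\bar y$ are aligned. By Azuma's inequality, except on a further event of probability $o(1)$, they use at least $\theta c/9>c_w$ seats on $w$. By Lemma 2(d), these rounds end within the first $2\theta\tau$ periods.

In Instance II, the first sale of the greedy procedure is to $L$ with probability $2\alpha/(g-h+\alpha)\ge2/5$. The other seat must then also go to $L$. An aligned round therefore uses two seats on $w$ with conditional probability greater than $1/3$. On the event of Lemma 8, at least $0.9c$ rounds are aligned. Except with further probability $o(1)$, they use at least $0.56c>c_w$ seats.

In either instance, the actual process has exhausted $w$ by the time the auxiliary process has used $c_w$ of its seats. ∎

### 6.2. Proofs of the Theorems

*Proof of Theorem 1.* Accepting only $B$ shows that $v^*\ge(1-o(1))Fc_b$. The core products contribute at most $12c$ under any policy, and $B$ cannot be sold after $w$ is exhausted. By Lemma 9, a policy that follows the bid prices for the first $\varepsilon\tau\ge2\theta\tau$ periods earns at most
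$$12c+2\theta\lambda\tau F+(\theta+o(1))Fc_b.$$
Since $c_b=\lfloor\lambda\tau/2\rfloor$, we can fix $F$ so that $12c\le\theta Fc_b$ for all large $\tau$. The revenue ratio is then at most $6\theta+o(1)<\varepsilon$. ∎

*Proof of Theorem 2.* Here $v^*\ge Fc_b$. By Lemma 9, the policy earns at most
$$4c+\lambda\tau F+(\theta+o(1))Fc_b.$$
For small $\lambda$ and large $F$, each of the first two terms is at most $\theta Fc_b$. The revenue ratio is at most $3\theta+o(1)<\varepsilon$.

For the DLP, consider the solution that sells $h\tau$ of each $H_i$, $K/2$ of each $L_i$, $c-h\tau-K/2$ of $C_{12}$, and $c_b$ of $B$. It fills every leg. The prices $(1,1,1,F-1)$ on legs $(1,2,w,b)$ certify its optimality. These prices are positive, and each $H_i$ has a strictly positive margin. The other four products lie strictly between their bounds and have linearly independent columns. Both solutions are therefore unique and nondegenerate. ∎

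### 6.3. Interpretation and Related Policies

Optimal multipliers in the Lagrangian relaxation of Topaloglu (2009) produce a feasible concave solution of (ALP). It is optimal because the two bounds coincide (Kunnumkal and Talluri 2016). Both theorems therefore apply to the Lagrangian bid-price policy.

Theorem 1 also applies to classical dynamic programming decomposition (Talluri and van Ryzin 2004). This method solves a single-leg problem for each leg, after subtracting the DLP prices of the other legs from each fare. In Instance I, the DLP has an optimal solution that serves all $L$ and $C$ products in the same fraction and leaves $w$ slack. Complementary slackness forces the prices to be 1 on the core, 0 on $w$, and $F$ on $b$. The adjusted fares are then exactly the optimal allocation in Lemma 5.

The bound itself is accurate in both instances. Following the usual randomized admission argument (see Reiman and Wang 2008), open each product independently in each period with its probability under the optimal plan. The number of admitted requests for leg $i$ is a sum of independent Bernoulli variables with mean at most $c_i$. Its expected excess over capacity is at most $\sqrt{c_i}$. This policy is thus within $(\max_jf_j)\sum_i\sqrt{c_i}$ of the ALP value. The same linear program supplies an asymptotically optimal policy through its opening probabilities, and an arbitrarily poor one through its prices.

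## 7. Summary and Future Directions

We have shown that bid prices from exactly optimal concave solutions of the piecewise linear ALP can earn an arbitrarily small fraction of optimal revenue in the fluid limit. This happens with at most two legs per product. It happens under stationary demand, and also under two-phase demand with a nondegenerate DLP. The dual's error about the joint distribution of capacities is typically only one seat per leg. That error recurs at every release and changes the long-run product mix, so it does not vanish with scale.

Three questions remain. We do not know whether the failure can occur in an instance that is both stationary and nondegenerate. Theorem 1 rules out a general remedy by any fixed number of equally spaced re-solves, but it does not cover re-solving in every period. Finally, it would be useful to combine the bid prices with the planned sales of the reduced program in a way that preserves their practical performance and guarantees asymptotic optimality.
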